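# Boosted Kernel Ridge Regression without a Confidence Parameter: Optimal Deviations and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stopping rule of Lin, Lei and Zhou for boosted kernel ridge regression (BKRR) takes the confidence level $1-\delta$ as an input. We determine the cost of removing this input, for bounded kernels, targets in the reproducing kernel Hilbert space, a known noise level and $n$ samples. We give a look-ahead rule that does not use $\delta$. Under the usual regularity and capacity conditions, and up to constants, its squared error is at most the optimal rate plus $\log^2(1/\delta)/n$ for sub-Gaussian noise, or plus $\log^3(1/\delta)/n$ for sub-exponential noise. When $\delta$ is supplied, $\log(1/\delta)/n$ suffices. For every kernel of rank at least two, the powers $2$ and $3$ cannot be lowered by any estimator that ignores $\delta$ and attains the standard rate on all balls of the space. The two bounds match along a whole trade-off between adaptation and confidence.

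**Keywords:** learning theory, kernel ridge regression, boosting, early stopping, lower bounds

## 1. Introduction

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$, and let $D=\{(x_i,y_i)\}_{i=1}^n$ be a sample. BKRR starts from $f^{(0)}_{D,\lambda}=0$ and repeatedly applies kernel ridge regression (KRR) to the current residuals:
$$f^{(k)}_{D,\lambda}=f^{(k-1)}_{D,\lambda}+\arg\min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n\big(f(x_i)-y_i+f^{(k-1)}_{D,\lambda}(x_i)\big)^2+\lambda\|f\|_K^2\Big\}.\tag{1}$$
Lin, Lei and Zhou (2019, Theorem 6) proposed a data-driven choice of $k$. Under sub-exponential noise, regularity $r\ge1/2$ and capacity exponent $s$, its error is at most
$$C\,n^{-r/(2r+s)}\log^{10}(16/\delta)\tag{2}$$
with confidence $1-\delta$. Their rule depends on $\delta$, so each confidence level has its own estimator, and $\lambda$ must be tuned using $r$ and $s$. They ask for a confidence-independent rule (their Section 3.3), ask when a large $\lambda$ can be used (their Remark 8), and note that the exponent $10$ is pessimistic (their Remark 9).

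The aim of this paper is to find how far (2) can be improved. Our first main result is a confidence-independent rule that attains the optimal rate for any fixed $\lambda\in(0,1]$, without knowledge of $r$, $s$ or the norm of the target. Our second main result is a lower bound, for arbitrary estimators that adapt to this norm, showing that the deviations of the rule are optimal. With $\Lambda=\log(e/\delta)\le n$, the outcome is as follows.

| Estimator and noise | Term added to $n^{-2r/(2r+s)}$ in the squared error | Exponent replacing $10$ in (2) |
|---|---|---|
| uses $\delta$; either noise condition | $\Lambda/n$ | $\frac r{2r+s}$ |
| ignores $\delta$; sub-Gaussian noise | $\Lambda^2/n$ | $\frac12+\frac r{2r+s}$ |
| ignores $\delta$; sub-exponential noise | $\Lambda^3/n$ | $1+\frac r{2r+s}$ |

For kernels of rank at least two, every power in the table is optimal. The first row is optimal among all estimators, and the other two among norm-adaptive estimators.

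The extra logarithms come from two rare events occurring together. With probability $e^{-O(v)}$, a region of mass $v/n$ receives only a bounded number of sample points. With a similar probability, the noise at those points has size $\sqrt v$ (Gaussian) or $v$ (exponential). Such a sample is typical for another distribution, with a large target on a rare region. A norm-adaptive estimator must therefore fit these points, and it then pays their squared size on mass $v/n$. An estimator that is given $\delta$ can instead ignore regions with fewer than $\log(1/\delta)$ points.

## 2. Main Results

The sample is drawn independently from a distribution $\rho$ on $\mathcal X\times\mathbb R$, where $\mathcal X$ is a compact metric space and $K(x,x)\le1$. We write $\rho_X$ for the marginal, $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, $f_\rho$ for the regression function and $\varepsilon=y-f_\rho(x)$ for the noise. With a known $\gamma>0$, we assume one of two conditions, indexed by $q\in\{1,2\}$:
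$$(\mathrm N_1)\quad \mathbb E[e^{z\varepsilon}\mid x]\le e^{z^2\gamma^2/2}\ \ (z\in\mathbb R),\qquad\qquad(\mathrm N_2)\quad \mathbb E[|\varepsilon|^j\mid x]\le j!\,\gamma^j\ \ (j\ge2).$$
Condition $(\mathrm N_2)$ is the output condition of Lin, Lei and Zhou (2019), up to the choice of constants.

Let $K_x=K(\cdot,x)$, $L_K=\int K_x\otimes K_x\,d\rho_X$ and $L_{K,D}=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$. The regularity condition is
$$f_\rho=L_K^rh_\rho,\qquad\|h_\rho\|_\rho\le R,\qquad r\ge1/2.\tag{3}$$
Equivalently, $f_\rho=L_K^{r-1/2}g$ with $\|g\|_K\le R$. The effective dimension is $\mathcal N(\tau)=\operatorname{Tr}[L_K(L_K+\tau I)^{-1}]$, and $\mathcal N_D(\tau)$ is defined likewise from $L_{K,D}$. The capacity condition, needed only for explicit rates, is
$$\mathcal N(\tau)\le C_0\tau^{-s}\quad(\tau>0),\qquad0<s\le1.\tag{4}$$

### 2.1 A Confidence-Independent Stopping Rule

Fix $\lambda\in(0,1]$. The rule has a threshold exponent $\alpha\in[0,1]$ and a horizon parameter $m\in[1,n]$. The default is $\alpha=0$, $m=1$. Put
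$$f_j=f^{(2^j)}_{D,\lambda},\qquad\tau_j=\lambda2^{-j},\qquad w_j=\max\{\mathcal N_D(\tau_j),\tau_j^{-\alpha}\},\qquad\omega_j=\gamma\sqrt{w_j/n}.$$
Define $\|f\|_D^2=\frac1n\sum_if(x_i)^2$ and $\|f\|_j^2=\|f\|_D^2+\tau_j\|f\|_K^2$. Let $J$ be the least $j\ge0$ with $\tau_j\le m/n$. The estimator is $\hat f=f_{\hat\jmath}$, where
$$\hat\jmath=\min\big\{0\le j\le J:\ \|f_i-f_j\|_i\le300\,\omega_i\ \text{ for all }j<i\le J\big\}.\tag{5}$$

For $v\ge1$, define the nondecreasing functions
$$\Psi_1(v)=\frac vn\Big(1+\min\Big\{\frac vm,\frac{v^{1+1/\alpha}}n\Big\}\Big),\qquad\Psi_2(v)=\frac vn\Big(1+\frac{v^2}{m^2}\,\mathbf 1\{v^2\ge m(n/m)^\alpha\}\Big).$$
When $\alpha=0$, the minimum is read as $v/m$. For the default parameters, $\Psi_q(v)$ is of order $v^{q+1}/n$.

**Theorem 1** *Assume $(\mathrm N_q)$ and (3). Let $0<\delta<1$ and $u=\log\frac{5+\mathcal N(1/n)}\delta$. With confidence $1-\delta$,*
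$$\|\hat f-f_\rho\|_\rho^2\le C\Big[\inf_{0<\tau\le1}\Big\{R^2\tau^{2r}+\gamma^2\frac{\mathcal N(\tau)+\tau^{-\alpha}}n\Big\}+R^2\frac{u+m}n+\gamma^2\Psi_q(Cu)\Big],\tag{6}$$
*where $C\ge1$ depends only on $r$ and $\lambda$.*

**Remark 2** Rule (5) looks ahead: it runs $2^J\le2n$ iterations and then selects an earlier iterate. The total cost is $O(n^3)$, the order of one direct KRR solve. We do not claim (6) for a rule that never looks beyond its stopping time. The constant $300$ has not been optimized.

### 2.2 Lower Bounds

Suppose that $K$ has rank at least two. Then there are points $\bar x_0,\bar x_1$ and a function $\varphi\in\mathcal H_K$ with $\varphi(\bar x_0)=0$ and $\varphi(\bar x_1)=1$. Put $\kappa_0=\|\varphi\|_K^2\ge1$.

For $0<p\le1/2$ and $B\ge0$, let $\rho_{p,B}$ be the following distribution. The input equals $\bar x_1$ with probability $p$ and $\bar x_0$ otherwise, and $y=B\varphi(x)+\varepsilon$. The noise is independent of $x$. It is $N(0,\gamma^2)$ if $q=1$, and it has density $e^{-|z|/\gamma}/(2\gamma)$ if $q=2$. These distributions satisfy $(\mathrm N_q)$, and they satisfy (4) with $C_0=2$ for every $s$.

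An estimator $\tilde f$ is any measurable, possibly randomized, function of $D$. For $A\ge1$, call it **$(A,\alpha,m)$-adaptive** if, under every $\rho_{p,B}$, with probability at least $1/2$,
$$\|\tilde f-f_\rho\|_\rho^2\le A\min_{m/n\le\tau\le1}\Big\{\|B\varphi\|_K^2\,\tau+\frac{\gamma^2\tau^{-\alpha}}n\Big\}.\tag{7}$$
For $m=1$, $\alpha=s$ and $R=\|B\varphi\|_K$, the minimum has order
$$R^{2s/(1+s)}(\gamma^2/n)^{1/(1+s)}+(R^2+\gamma^2)/n.$$
This is the standard guarantee of tuned KRR on the ball of radius $R$ (Mourtada and Rosasco, 2022). The requirement weakens as $\alpha$ or $m$ grows. Theorem 1 with $r=\delta=1/2$ shows that $\hat f$ is $(A,\alpha,m)$-adaptive, with $A$ depending only on $\lambda$.

**Theorem 3** *Let $K$ have rank at least two, and let $q\in\{1,2\}$ and $v\ge1$.*

*(i) For every estimator $\tilde f$ there is $B\in\{0,4\gamma\sqrt{v/n}\}$ such that, under $\rho_{1/2,B}$,*
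$$\mathbb P\big\{\|\tilde f-f_\rho\|_\rho^2\ge2\gamma^2v/n\big\}\ge\tfrac14e^{-8v}.$$

*(ii) Let $\tilde f$ be $(A,\alpha,m)$-adaptive. Suppose that $p:=16A\kappa_0v/n\le1/2$ and $\Psi_q(v)\ge2v/n$. Then under $\rho_{p,0}$, whose regression function is zero,*
$$\mathbb P\big\{\|\tilde f-f_\rho\|_\rho^2\ge\gamma^2\Psi_q(v)\big\}\ge\tfrac14e^{-96A\kappa_0v}.$$

Part (i) covers the case $\Psi_q(v)<2v/n$. On the distributions used in the two parts, with $u$ of order $v\le n$, the right side of (6) is at most $C\gamma^2\Psi_q(Cv)$ for a constant $C$ that may also depend on $\kappa_0$. Hence $\Psi_q$ is the optimal deviation function of adaptive estimators for every $\alpha$ and $m$, when $1\le v\le n/(32A\kappa_0)$, up to constants in front of it and in its argument.

Some loss remains even if (7) is weakened to consistency.

**Theorem 4** *Let $K$ have rank at least two. Suppose that $\|\tilde f_n-f_\rho\|_\rho\to0$ in probability under every $\rho_{p,B}$. Then for every $0<p\le1/2$ and $\Gamma>0$, under $\rho_{p,0}$ and for all large $n$,*
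$$\mathbb P\{\|\tilde f_n-f_\rho\|_\rho^2\ge\Gamma\}\ge\tfrac14e^{-6np}.$$

Taking $p=1/8$ shows that no such sequence has squared error $o(1)+C\Lambda/n$ simultaneously for all $\Lambda\le n$, even if $C$ may depend on $\rho$.

### 2.3 Optimal Dependence on the Confidence Level

Fix $\gamma,R>0$, $r\ge1/2$, $0<s\le1$ and $C_0\ge2$. Let $\mathcal P_q$ be the class of distributions satisfying $(\mathrm N_q)$, (3) and (4). Write $e_n=n^{-r/(2r+s)}$.

**Corollary 5** *Let $\rho\in\mathcal P_q$ and $\Lambda=\log(e/\delta)\le n$. With $\alpha=0$ and $m=1$, with confidence $1-\delta$,*
$$\|\hat f-f_\rho\|_\rho^2\le C'\Big(e_n^2+\frac{\Lambda^{q+1}}n\Big)\le2C'e_n^2\,\Lambda^{q+\frac{2r}{2r+s}},\tag{8}$$
*where $C'$ is independent of $n$, $\delta$ and $\rho$. With $\alpha=0$ and $m=\Lambda$, (8) holds with $q$ replaced by $0$ in the exponents.*

*If $K$ has rank at least two, neither power of $\Lambda$ can be lowered uniformly in $n$, $\delta$ and $\rho\in\mathcal P_q$. For the exponents with $q$ replaced by $0$, this holds for all estimators. For (8) itself, it holds for all estimators that are independent of $\delta$ and $(A,1,1)$-adaptive with a fixed $A$.*

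**Remark 6** Knowledge of $s$ postpones the loss but does not remove it. Take $\alpha=s$, $m=1$ and $n$ large. Then (6) gives $C'(e_n^2+\Lambda/n)$ for $\Lambda\le cn^{s/(1+s)}$ if $q=1$, and for $\Lambda\le cn^{s/2}$ if $q=2$. By Theorem 3(ii), no $(A,s,1)$-adaptive estimator independent of $\delta$ extends these ranges by an unbounded factor. For $q=2$ the change is abrupt: $\Psi_2$ jumps from $n^{s/2-1}$ to order $n^{3s/2-1}$ at $v=n^{s/2}$.

**Remark 7** For sub-Gaussian noise, the loss occurs only out of sample. If $\|\cdot\|_\rho$ is replaced by $\|\cdot\|_D$, the proof of Theorem 1 gives (6) with $\gamma^2u/n$ in place of $\gamma^2\Psi_1(Cu)$.

## 3. Related Work

### 3.1 Stopping Rules

Rule (5) is an instance of the method of Lepski (1990). Kernel versions were developed by De Vito, Pereverzyev and Rosasco (2010), Lu, Mathé and Pereverzev (2020), and Blanchard, Mathé and Mücke (2019). The comparison norm and the empirical effective dimension come from this line of work, in which the thresholds are calibrated to a chosen confidence level. The new point in Theorem 1 is the sharp control, at every confidence level, of the event on which a fixed threshold is exceeded by noise.

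Rules without a confidence input include hold-out with truncation (Caponnetto and Yao, 2010), the rule of Raskutti, Wainwright and Yu (2014) for a ball of known radius, and the discrepancy principles of Celisse and Wahl (2021). Recent work treats data-driven rules for random features (Wang, Chen and Wang, 2026; Nguyen and Mücke, 2026) and for stochastic gradient descent (Jahn, Pillaud-Vivien and Schertzer, 2026). To our knowledge, these works do not identify the optimal dependence on $\delta$ or separate confidence-dependent from confidence-independent estimators. Estimators built on a known bound for the target need not satisfy (7), and Theorem 3(ii) makes no claim about them.

### 3.2 The Cost of Not Knowing the Confidence Level

In fixed-design Gaussian model selection, one estimator has exponential deviations at all levels (Birgé and Massart, 2001). Devroye, Lerasle, Lugosi and Oliveira (2016) showed that the analogous property fails for mean estimation under a finite variance assumption alone. Mourtada (2025) found a separation for estimating discrete distributions in relative entropy, and Carmon and Hinder (2024) studied the price of unknown parameters in stochastic convex optimization. Theorem 3 gives a polynomial separation in $\log(1/\delta)$, even with bounded features and Gaussian noise of known variance.

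Our change of measure is in the spirit of the constrained risk inequality of Brown and Low (1996). Theorem 3(i) is a standard two-point bound (see Ma, Verchand and Samworth, 2024), included for completeness.

## 4. Operator Representations and Error Estimates

In this section and the next, we write $L=L_K$ and $T=L_{K,D}$ and omit identity operators. The notation $\lesssim$ hides constants depending only on $r$ and $\lambda$. Note that $\|f\|_j=\|(T+\tau_j)^{1/2}f\|_K$ is nonincreasing in $j$. Moreover,
$$1\le w_j\le w_{j+1}\le2w_j,\qquad\tau_J\ge\lambda m/(2n).\tag{9}$$

### 4.1 Spectral Properties of BKRR

Put $\pi_j(\sigma)=(1+\sigma/\lambda)^{-2^j}$ and $\eta=\frac1n\sum_i\varepsilon_iK_{x_i}$. Define
$$b_j=\|\pi_j(T)f_\rho\|_j,\qquad\xi_j=\|(T+\tau_j)^{-1/2}\eta\|_K.$$
Then $b_j$ is nonincreasing and $\xi_j$ is nondecreasing in $j$.

**Lemma 8** *Under (3), for all $j$ and $0\le\beta\le r$,*
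$$\|f_j-f_\rho\|_j\le b_j+2\xi_j,\qquad b_j^2\le R^2\tau_j,\qquad\|(T+\tau_j)^\beta\pi_j(T)\|\lesssim\tau_j^\beta.$$

**Proof.** Recursion (1) reads $f^{(k)}_{D,\lambda}=(T+\lambda)^{-1}(\lambda f^{(k-1)}_{D,\lambda}+Tf_\rho+\eta)$. Iterating gives
$$f_j-f_\rho=-\pi_j(T)f_\rho+g_j(T)\eta,\qquad g_j(\sigma)=(1-\pi_j(\sigma))/\sigma.$$
Since $0\le1-\pi_j(\sigma)\le\min\{1,\sigma/\tau_j\}$, we have $(\sigma+\tau_j)g_j(\sigma)\le2$. This proves the first inequality.

Bernoulli's inequality gives $\pi_j(\sigma)\le(1+\sigma/\tau_j)^{-1}$. Together with $\|f_\rho\|_K\le R$, this proves the second.

For the third, it suffices to bound $(1+\sigma/\tau_j)^r\pi_j(\sigma)$ on $[0,1]$. If $2^j<r$, it is at most $(1+r/\lambda)^r$. If $2^j\ge r$, then $(1+\sigma/\lambda)^{2^j/r}\ge1+\sigma/(r\tau_j)$, so it is at most $\max\{1,r\}^r$. ∎

### 4.2 Bounding the Bias

From now on, $u\ge3/2$ and $\nu=\min\{4u/n,1\}$.

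**Proposition 9** *Assume (3), and fix an index $j$ with $\tau_j\ge\lambda\nu/2$. With probability at least $1-(2+\mathcal N(\nu))e^{-u}$,*
$$\|f\|_\rho^2\le8(1+\nu/\tau_i)\|f\|_i^2\qquad\text{for all }i\text{ and all }f\in\mathcal H_K,\tag{10}$$
*and*
$$b_j^2\lesssim R^2(\tau_j^{2r}+u/n),\qquad\mathcal N_D(\tau_j)\lesssim\mathcal N(\tau_j)+u.\tag{11}$$

**Proof.** Write $\tau=\tau_j$, and work on the event of Lemma 14 in Appendix A. There $L\preceq8T+4\nu$. This gives (10) and $L+\tau\preceq C(T+\tau)$. Consequently
$$\mathcal N_D(\tau)\lesssim\operatorname{Tr}[T(L+\tau)^{-1}]\le2\mathcal N(\tau)+u/(n\tau)\lesssim\mathcal N(\tau)+u,$$
because $n\tau\ge\lambda/2$.

Let $a=r-1/2$. By (3), $f_\rho=(L+\tau)^ag'$ with $\|g'\|_K\le R$. If $a\le1/2$, the Löwner–Heinz inequality gives $\|(T+\tau)^{-a}(L+\tau)^a\|\lesssim1$. Lemma 8 then yields $b_j\lesssim R\tau^r$.

If $a>1/2$, the function $\sigma\mapsto(\sigma+\tau)^a$ has Lipschitz constant $\lesssim\max\{1,\tau^{a-1}\}\le\tau^{-1/2}$ on $[0,1]$. Inequality (17) in Appendix B and Lemma 14 give
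$$\|(L+\tau)^a-(T+\tau)^a\|\lesssim\tau^{-1/2}\sqrt{u/n}.$$
Lemma 8 with $\beta=r$ and $\beta=1/2$ now gives $b_j\lesssim R(\tau^r+\sqrt{u/n})$. ∎

### 4.3 Bounding the Variance

The next estimate holds at all scales at once, with no factor depending on the number of scales.

**Proposition 10** *Assume $(\mathrm N_q)$. There is an absolute constant $C_1$ such that, with probability at least $1-2e^{-u}$, for all $0\le j\le J$,*
$$\xi_j\le70\,\omega_j+z_j,\qquad z_j:=\frac{C_1\gamma}{\sqrt n}\Big(\sqrt u+\frac{(q-1)u}{\sqrt{n\tau_j}}\Big).\tag{12}$$

**Proof.** Condition on the inputs. We apply Lemma 13 in Appendix A to the vectors $a_i=n^{-1}(T+\tau_j)^{-1/2}K_{x_i}$. They satisfy $\sum_ia_i\otimes a_i=n^{-1}T(T+\tau_j)^{-1}$. In the notation of that lemma,
$$S^2=\mathcal N_D(\tau_j)/n,\qquad V\le n^{-1/2},\qquad W\le\min\{n^{-1/2},\,n^{-1}\tau_j^{-1/2}\}.$$
Let $c_1$ be the constant of the lemma, and set
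$$\beta_j=23\sqrt{w_j}+c_1\big(\sqrt u+(q-1)u/\sqrt{n\tau_j}\big).$$
This sequence is nondecreasing, is at least $1$, and is determined by the inputs.

For each integer $l\ge0$, consider the group of indices with $2^l\le\beta_j<2^{l+1}$. If it is nonempty, apply Lemma 13 with $v=u+l$ at its last index $j$. Except with probability $e^{-u-l}$,
$$\sqrt n\,\xi_j/\gamma\le\beta_j+2c_1l\le3\cdot2^l+c_2,$$
where $c_2$ is absolute. By the monotonicity of $\xi$, every index $i$ in the group then satisfies $\sqrt n\,\xi_i/\gamma\le3\beta_i+c_2$. This implies (12), and the failure probabilities sum to less than $2e^{-u}$. ∎

### 4.4 Bounding the Cost of Stopping Late

Noise can violate the test in (5) only at scales where $z_j>\omega_j$. Define
$$Z=\max\{(1+\nu/\tau_j)z_j^2:\ 0\le j\le J,\ z_j>\omega_j\},$$
with $Z=0$ if there is no such scale.

**Lemma 11** *We have $Z\lesssim\gamma^2\Psi_q(Cu)$, where $C\ge1$ depends only on $\lambda$.*

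**Proof.** Suppose $z_j>\omega_j$, and put $t=1/\tau_j$. By (9), $t\le2n/(\lambda m)$. The definitions give
$$(1+\nu t)z_j^2\lesssim\gamma^2\frac un\Big(1+\frac{ut}n\Big)^q,\qquad t^{\alpha/2}<C_1\big(\sqrt u+(q-1)u\sqrt{t/n}\big).$$

If $q=1$, then $t^\alpha<C_1^2u$. Together with $t\lesssim n/m$, this proves the claim.

Let $q=2$. If $ut\le n$, the first expression is $\lesssim\gamma^2u/n$. If $ut>n$, the second inequality gives
$$4C_1^2u^2>nt^{\alpha-1}\ge(\lambda/2)\,m(n/m)^\alpha.$$
The indicator in $\Psi_2(Cu)$ is then equal to one for a suitable $C$. The claim follows from $ut/n\lesssim u/m$. ∎

### 4.5 A Change of Measure

Let $\Delta(B)$ be the Kullback–Leibler divergence of the noise shifted by $B$ from the unshifted noise. For $q=1$, $\Delta(B)=B^2/(2\gamma^2)$. For $q=2$,
$$\Delta(B)=B/\gamma+e^{-B/\gamma}-1\le\min\{B/\gamma,\ B^2/(2\gamma^2)\}.$$
Let $\mathbb P_{p,B}$ be the joint law of a sample from $\rho_{p,B}$ and the estimator's independent randomization.

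**Lemma 12** *Let $0<p_1\le p\le1/2$, and suppose that $\mathbb P_{p_1,B}(E)\ge1/2$ for an event $E$. Then*
$$\mathbb P_{p,0}(E)\ge\tfrac14\exp\{-2n(2p+p_1\Delta(B))\}.$$
*If $p_1=p$, the term $2p$ may be omitted.*

**Proof.** The divergence between the marginals is
$$p_1\log\frac{p_1}p+(1-p_1)\log\frac{1-p_1}{1-p}\le\log\frac1{1-p}\le2p,$$
and it vanishes if $p_1=p$. By the chain rule, $\mathrm{KL}(\mathbb P_{p_1,B}\|\mathbb P_{p,0})\le n(2p+p_1\Delta(B))$. By data processing, this divergence is at least $\mathbb P_{p_1,B}(E)\log(1/\mathbb P_{p,0}(E))-\log2$. Rearranging proves the lemma. ∎

## 5. Proofs of Main Results

**Proof of Theorem 1.** Choose $\tau\in(0,1]$ attaining the infimum in (6) within a factor of two. Put $\tau'=\max\{\tau,\nu,m/n\}\le1$, and let $j_0$ be the least index with $\tau_{j_0}\le\tau'$. This index is deterministic, $j_0\le J$, and
$$\lambda\tau'/2\le\tau_{j_0}\le\tau'.\tag{13}$$
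We work on the events of Proposition 9, with $j=j_0$, and Proposition 10. Their total failure probability is at most $(4+\mathcal N(1/n))e^{-u}\le\delta$.

Let $j_*$ be the least $j\le J$ with $b_j\le\omega_j$, and set $j_*=J$ if there is none. Put
$$M=(1+\nu/\tau_{j_*})(b_{j_*}^2+\omega_{j_*}^2).$$

*Step 1: the case $\hat\jmath\le j_*$.* By (5), Lemma 8 and (12),
$$\|\hat f-f_\rho\|_{j_*}\le300\,\omega_{j_*}+b_{j_*}+2\xi_{j_*}\le440\,\omega_{j_*}+b_{j_*}+2z_{j_*}.$$
Either $z_{j_*}\le\omega_{j_*}$, or $j_*$ is one of the indices defining $Z$. In both cases (10) gives $\|\hat f-f_\rho\|_\rho^2\lesssim M+Z$.

*Step 2: the case $\hat\jmath>j_*$.* Now $j_*<J$, so $b_{j_*}\le\omega_{j_*}$. The index $j=\hat\jmath-1\ge j_*$ fails the test in (5) at some $i\ge\hat\jmath$. By Lemma 8, monotonicity and (12),
$$300\,\omega_i<\|f_i-f_j\|_i\le b_i+b_j+2\xi_i+2\xi_j\le2\omega_i+4\xi_i\le282\,\omega_i+4z_i.$$
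Thus $z_i>\omega_i$. It follows that
$$\|\hat f-f_\rho\|_{\hat\jmath}\le b_{\hat\jmath}+2\xi_{\hat\jmath}\le\omega_i+2\xi_i\le143\,z_i.$$
Since $\tau_{\hat\jmath}\ge\tau_i$, (10) gives $\|\hat f-f_\rho\|_\rho^2\lesssim Z$.

*Step 3: bounding $M$.* Suppose first that $j_*\le j_0$. Then $\nu/\tau_{j_*}\le2/\lambda$ and $\omega_{j_*}\le\omega_{j_0}$. Also, either $b_{j_*}\le\omega_{j_*}$ or $j_*=j_0=J$. Hence $M\lesssim b_{j_0}^2+\omega_{j_0}^2$.

Suppose next that $j_*>j_0$. Then $\omega_{j_*}^2\le2\omega_{j_*-1}^2<2b_{j_*-1}^2$ by (9). Using $b_{j_*-1}^2\le2R^2\tau_{j_*}$ from Lemma 8, we get
$$M\le3(1+\nu/\tau_{j_*})b_{j_*-1}^2\le3b_{j_0}^2+6R^2\nu.$$

*Step 4: deriving the bound.* By (13) and $2r\ge1$, we have $\tau_{j_0}^{2r}\le\tau^{2r}+\nu+m/n$. Also $\mathcal N(\tau_{j_0})\le(2/\lambda)\mathcal N(\tau)$ and $\tau_{j_0}^{-\alpha}\le(2/\lambda)\tau^{-\alpha}$. Step 3 and (11) therefore give
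$$M\lesssim R^2\Big(\tau^{2r}+\frac{u+m}n\Big)+\gamma^2\frac{\mathcal N(\tau)+\tau^{-\alpha}+u}n.$$
Combining this with Steps 1 and 2, Lemma 11 and $u/n\le\Psi_q(u)$ proves (6). ∎

**Proof of Theorem 3.** For a given $B>0$, consider the event $E=\{\tilde f(\bar x_1)\ge B/2\}$. We have
$$\|\tilde f-f_\rho\|_\rho^2\ge pB^2/4\ \text{ on }E\text{ under }\rho_{p,0},\qquad\|\tilde f-f_\rho\|_\rho^2\ge p_1B^2/4\ \text{ on }E^c\text{ under }\rho_{p_1,B}.\tag{14}$$

(i) Take $p=p_1=1/2$ and $B=4\gamma\sqrt{v/n}$. Both bounds in (14) equal $2\gamma^2v/n$. If $\mathbb P_{1/2,B}(E)<1/2$, the claim holds under $\rho_{1/2,B}$. Otherwise it follows under $\rho_{1/2,0}$ from Lemma 12, since $np_1\Delta(B)\le4v$.

(ii) Let $t=\min\{n/m,v^{1/\alpha}\}$ if $q=1$ and $\alpha>0$. Let $t=n/m$ in all other cases. Put $\vartheta=vt/n$. The definition of $\Psi_q$ and the assumption $\Psi_q(v)\ge2v/n$ give
$$1\le t\le n/m,\qquad\vartheta\ge1,\qquad t^\alpha\le v\vartheta^{q-1},\qquad\Psi_q(v)=\frac vn(1+\vartheta^q).\tag{15}$$
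Choose
$$B=\gamma\vartheta^{q/2},\qquad p_1=16A\kappa_0/t=p/\vartheta\le p.$$
By (15), $\gamma^2t^\alpha/n\le B^2/t$. Taking $\tau=1/t$ in (7), we see that under $\rho_{p_1,B}$ the squared error is at most $2A\kappa_0B^2/t$ with probability at least $1/2$. On $E^c$ it is at least $p_1B^2/4=4A\kappa_0B^2/t$. Hence $\mathbb P_{p_1,B}(E)\ge1/2$.

For both noise laws $\Delta(B)\le\vartheta$, so $p_1\Delta(B)\le p$. Lemma 12 gives
$$\mathbb P_{p,0}(E)\ge\tfrac14e^{-6np}=\tfrac14e^{-96A\kappa_0v}.$$
On $E$, the squared error under $\rho_{p,0}$ is at least
$$pB^2/4=4A\kappa_0\gamma^2(v/n)\vartheta^q\ge\gamma^2\Psi_q(v).\qquad∎$$

**Proof of Theorem 4.** Put $B=2\sqrt{\Gamma/p}$, and fix $0<p_1\le p$ with $p_1\Delta(B)\le p$. Consistency under the fixed distribution $\rho_{p_1,B}$, together with (14), gives $\mathbb P_{p_1,B}(E)\to1$. For large $n$, Lemma 12 yields $\mathbb P_{p,0}(E)\ge\frac14e^{-6np}$. On $E$, the squared error is at least $pB^2/4=\Gamma$. ∎

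**Proof of Corollary 5.** Take $\tau=n^{-1/(2r+s)}$ in (6). Since $\mathcal N(1/n)\le n$, we have $u\le\Lambda+\log(5+n)$. Also $\Psi_q(Cu)\lesssim(u/n)(1+u/m)^q$. Thus the last two terms of (6) are bounded by a constant times
$$\frac{\Lambda^{q+1}+\log^3(5+n)}n\quad\text{if }m=1,\qquad\qquad\frac{\Lambda+\log^3(5+n)}n\quad\text{if }m=\Lambda.$$
As $s>0$, the term $\log^3(5+n)/n$ is absorbed by $e_n^2$. The second inequality in (8) follows from $\Lambda/n\le(\Lambda/n)^{2r/(2r+s)}$.

For optimality, take $v=cn$ with a small fixed $c>0$. Let $\delta$ be half of the lower bound on the probability in the relevant part of Theorem 3. For large $n$, $\Lambda\le n$ and $\Lambda$ is of order $n$.

In part (i), the marginal is fixed and $L^2_{\rho_X}$ is two-dimensional. Hence $B\varphi$ satisfies (3) for the given $r$, with radius at most $C(K,r)B$. This is at most $R$ for small $c$. Any valid bound on the squared error at confidence $1-\delta$ is therefore at least $2c\gamma^2$.

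In part (ii), take $\alpha=m=1$. The distribution $\rho_{p,0}$ belongs to $\mathcal P_q$, and $\Psi_q(cn)\ge c'n^q$ for large $n$. Any valid bound is therefore at least $c'\gamma^2n^q$.

Since $\Lambda$ is of order $n$, lowering either power of $\Lambda$ contradicts these bounds as $n\to\infty$. ∎

## Appendix A. Auxiliary Lemmas

The first lemma is proved by the standard device of linearizing a norm with a Gaussian vector.

**Lemma 13** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent and centered, each satisfying $(\mathrm N_q)$. Let $a_1,\dots,a_n$ be vectors in a Hilbert space. Put $S^2=\sum_i\|a_i\|^2$, $V^2=\|\sum_ia_i\otimes a_i\|$ and $W=\max_i\|a_i\|$. There is an absolute constant $c_1$ such that, for $v\ge1$, with probability at least $1-e^{-v}$,*
$$\Big\|\sum_i\varepsilon_ia_i\Big\|\le\gamma\big(23S+c_1(\sqrt v\,V+(q-1)vW)\big).$$

**Proof.** Let $p\ge4$ be an even integer with $v\le p\le4v$. For a nonzero $c\in\mathbb R^n$, put $X=\sum_ic_i\varepsilon_i$. Condition $(\mathrm N_q)$ implies
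$$\mathbb Ee^{\pm zX}\le\exp(2z^2\gamma^2|c|_2^2)\qquad\text{whenever }z>0\text{ and }2(q-1)z\gamma|c|_\infty\le1.$$
Take $1/z=\gamma(\sqrt{2/p}\,|c|_2+2(q-1)|c|_\infty)$ and use $|X|^p\le(p/(ez))^pe^{z|X|}$. This gives $\mathbb E|X|^p\le2(p/z)^p$, and so
$$\|X\|_{L^p}\le\gamma\big(2\sqrt p\,|c|_2+3(q-1)p|c|_\infty\big).\tag{16}$$

Let $G$ be an independent standard Gaussian vector in the span of the $a_i$, and put $c_i=\langle G,a_i\rangle$. Write $\mu_p$ for the $L^p$ norm of a standard normal variable, so that $\sqrt{p/e}\le\mu_p\le\sqrt p$. With $Y=\|\sum_i\varepsilon_ia_i\|$, we have $\|X\|_{L^p}=\mu_p\|Y\|_{L^p}$.

The function $G\mapsto|c|_2$ is $V$-Lipschitz and has mean at most $S$. Gaussian concentration gives $\||c|_2\|_{L^p}\le S+\sqrt p\,V$. Moreover,
$$\||c|_\infty\|_{L^p}\le\sqrt p\,\Big(\sum_i\|a_i\|^p\Big)^{1/p}\le\sqrt p\,W^{1-2/p}S^{2/p}.$$
Considering the cases $S\le e^pW$ and $S>e^pW$ shows that $pW^{1-2/p}S^{2/p}\le e^2pW+S$. Applying (16) conditionally on $G$ therefore yields
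$$\|Y\|_{L^p}\le\sqrt e\,\gamma\big(5S+2\sqrt p\,V+3e^2(q-1)pW\big).$$
By Markov's inequality, $Y\le e\|Y\|_{L^p}$ except with probability $e^{-p}$. Finally, $5e^{3/2}<23$. ∎

The next lemma collects standard estimates in the form we need. The first is proved by the intrinsic-dimension method of Minsker (2017).

**Lemma 14** *Let $u\ge3/2$, $\nu=\min\{4u/n,1\}$ and $\tau>0$. With probability at least $1-(2+\mathcal N(\nu))e^{-u}$,*
$$L\preceq8T+4\nu,\qquad\|L-T\|_{HS}\le2\sqrt{u/n},\qquad\operatorname{Tr}[T(L+\tau)^{-1}]\le2\mathcal N(\tau)+\frac u{n\tau}.$$

**Proof.** The first inequality is trivial if $\nu=1$, so let $\nu=4u/n$. Put $c=1-1/e$ and
$$\Sigma=L(L+\nu)^{-1},\qquad U_i=(L+\nu)^{-1/2}K_{x_i},\qquad Y=cn\nu\Sigma-\nu\sum_iU_i\otimes U_i.$$
First compress these objects to the span of $d$ vectors of an eigenbasis of $L$. Since $\nu\|U_i\|_K^2\le1$ and $e^{-z}\le1-cz$ on $[0,1]$, we have $\log\mathbb Ee^{-\nu U_i\otimes U_i}\preceq-c\nu\Sigma$. Inequality (18) then gives $\mathbb E\operatorname{Tr}e^Y\le d$.

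Let $\chi(z)=e^z-1-z\ge0$. It follows that
$$\mathbb E\operatorname{Tr}\chi(Y)\le-\mathbb E\operatorname{Tr}Y\le4u\,\mathcal N(\nu)/e.$$
Since $\chi(2u)\ge2ue^u$ for $u\ge3/2$, the largest eigenvalue of $Y$ exceeds $2u$ with probability at most $\mathcal N(\nu)e^{-u}$. These events increase with $d$, so the same bound holds without compression. On the complement, $cL-T\preceq(L+\nu)/2$. As $c-1/2>1/8$, the first inequality follows.

For the second, $\mathbb E\|L-T\|_{HS}\le n^{-1/2}$, and changing one input changes this norm by at most $\sqrt2/n$. The bounded differences inequality gives failure probability at most $e^{-u}$.

For the third, the variables $\ell_i=\tau\langle K_{x_i},(L+\tau)^{-1}K_{x_i}\rangle_K$ are independent, lie in $[0,1]$ and have mean $\tau\mathcal N(\tau)$. Thus $\mathbb E\exp(\sum_i\ell_i)\le\exp(2n\tau\mathcal N(\tau))$. Markov's inequality gives failure probability at most $e^{-u}$. ∎

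## Appendix B. Some Inequalities for Positive Linear Operators

The Löwner–Heinz inequality states that $0\preceq P\preceq Q$ implies $P^\beta\preceq Q^\beta$ for $0\le\beta\le1$ (Bhatia, 1997).

If $P$ and $Q$ are compact and self-adjoint, and $F$ is Lipschitz on an interval containing their spectra, then
$$\|F(P)-F(Q)\|_{HS}\le\operatorname{Lip}(F)\,\|P-Q\|_{HS}.\tag{17}$$
Indeed, in eigenbases $(e_i)$ of $P$ and $(e_j')$ of $Q$, with eigenvalues $\sigma_i$ and $\sigma_j'$, the square of the left side is $\sum_{i,j}(F(\sigma_i)-F(\sigma_j'))^2\langle e_i,e_j'\rangle^2$.

Finally, let $H$ be a fixed self-adjoint matrix and let $X_i$ be independent bounded self-adjoint random matrices. Iterating Corollary 3.3 of Tropp (2012) gives
$$\mathbb E\operatorname{Tr}\exp\Big(H+\sum_iX_i\Big)\le\operatorname{Tr}\exp\Big(H+\sum_i\log\mathbb Ee^{X_i}\Big).\tag{18}$$
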